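# A Finite-Time Burnetas–Katehakis Theorem for Bounded Reward Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic $K$-armed bandit with rewards in $[0,1]$. Non-parametric Thompson Sampling (NPTS) is known to attain the Burnetas–Katehakis regret bound when the instance is fixed and the horizon $T$ tends to infinity. We prove upper and lower bounds that are uniform in the instance and the horizon. They involve a main term $\Lambda_T=\sum_i\Delta_i\log_+(T\kappa_i)/\kappa_i$, where $\kappa_i$ is the Burnetas–Katehakis divergence, and a burn-in term $U=\sum_i(\sigma_i^2/\Delta_i+1)+\sigma_1^2/\Delta$, where $\sigma_1^2$ is the variance of the optimal arm and $\Delta$ is the smallest gap.

Assume that the optimal mean is bounded away from 1. Then NPTS has regret at most $(1+\eta)\Lambda_T+O(U)$ at every horizon, apart from an iterated logarithm on the term $\sigma_1^2/\Delta$. This factor really occurs, and a few extra draws per round remove it. Conversely, if the optimal arm is also unique, every horizon-free policy that satisfies a uniform consistency condition with exponent $a\le1/2$ has regret at least $(1-a-\eta)\Lambda_T-O(U\log K)$, and $\Omega(U)$ once $T$ exceeds a constant times $K^2U/\Delta$. For two arms, this determines the optimal regret of such policies up to constants at all horizons beyond a constant. With no condition on the means, NPTS also has regret $O(\sqrt{T\log K\sum_j\sigma_j^2}+K\log(eT))$.

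**Keywords:** Thompson Sampling, Multi-armed Bandit Problem, Finite-Time Analysis

## 1. Introduction

In a multi-armed bandit, an agent chooses one of $K$ unknown distributions at each round and receives a sample from it. Its regret is the expected loss relative to always choosing the largest mean. For a fixed instance, the best regret of a consistent policy grows like a known constant times $\log T$ (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). We ask what replaces this statement at a finite horizon, when the rewards are only known to lie in $[0,1]$.

Earlier work falls into three groups. The first attains the asymptotic constant for bounded rewards. It contains DMED and IMED (Honda and Takemura, 2010, 2015), and KL-UCB-switch (Garivier et al., 2022), which also has worst-case regret $O(\sqrt{KT})$. These policies solve optimization problems. Riou and Honda (2020) showed that NPTS, which only averages the rewards with random weights, attains the same constant, and they left finite-time bounds open. Belomestny et al. (2023) obtained an instance-dependent remainder $O(\log^{9/10}T)$ for a discretized version with a modified prior. Baudry et al. (2023) gave a general analysis of another variant.

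The second group has good finite-time bounds but misses the asymptotic constant on general bounded rewards. Examples are UCB-V (Audibert et al., 2009), whose dependence on the variance of the optimal arm was studied by Fan et al. (2024), KL Maillard sampling (Qin et al., 2023), and Bernoulli TS as analyzed by Jin et al. (2022).

The third group proves optimality uniformly in the gaps, but only in parametric models: one-parameter exponential families (Lai, 1987) and Gaussian arms with a common variance (Lattimore, 2018). Ménard and Garivier (2017) list both finite-time instance optimality and general bounded distributions as directions for further work.

An example shows why the asymptotic theory is insufficient. Let arm 1 pay 0 or 1 with equal probability, and let arm 2 always pay $1/2-\Delta$. The asymptotic regret is about $\frac12\log T$, however small $\Delta$ is. Yet about $\Delta^{-2}$ pulls are needed to learn that arm 1 is better, and we will see that uniformly consistent policies lose order $1/\Delta$ in the meantime. The asymptotic formula is then misleading until $T$ is exponential in $1/\Delta$.

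In this paper, we identify the missing terms. We bound the regret of unmodified NPTS with the sharp leading constant and a remainder that is explicit in the gaps and variances. We also propose a variant that removes an iterated logarithm from this remainder. When the optimal mean is bounded away from 1 and the optimal arm is unique, we prove nearly matching lower bounds for all uniformly consistent policies. To our knowledge, no such characterization was known for any algorithm in this model.

The main difficulty is to bound the time for which the optimal arm is neglected. This time is governed by the reciprocal of a tail probability, and that reciprocal is barely integrable. Tail bounds that lose a power of the sample size, or a constant in the exponent, are therefore too weak. We instead compare NPTS with Gaussian TS, using the recently proved conjecture of Gaffke (2005) and isoperimetry on the sphere.

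## 2. Preliminaries

There are $K\ge2$ arms. Arm $j$ has distribution $F_j$ on $[0,1]$, mean $\mu_j$ and variance $\sigma_j^2$. Its successive rewards $X_{j,1},X_{j,2},\dots$ are independent of each other and of the other arms. We write $I(t)$ for the arm pulled at round $t$, and $N_j(t)$ for the number of pulls of arm $j$ in the first $t$ rounds.

Arm 1 is optimal, $\mu^*=\mu_1$ and $\Delta_j=\mu^*-\mu_j$. We assume that some gap is positive and that arm 2 has the smallest positive gap $\Delta$. Sums over $i$ range over the suboptimal arms. The expected regret is $R_T=\sum_i\Delta_i\mathrm E[N_i(T)]$.

For $x<1$, let $\mathcal K_{\inf}(F,x)=\inf\{\mathrm{KL}(F\|G):\mathrm E[G]>x\}$, where $G$ ranges over distributions on $[0,1]$. Honda and Takemura (2010) proved that
$$\mathcal K_{\inf}(F,x)=\max_{0\le\lambda\le1/(1-x)}\mathrm E_F[\log(1-\lambda(X-x))].\tag{1}$$
Let $u_i=\sigma_i^2/\Delta_i+1$ and, when $\mu^*<1$, $\kappa_i=\mathcal K_{\inf}(F_i,\mu^*)$. The Burnetas–Katehakis rate is $\sum_i(\Delta_i/\kappa_i)\log T$. Our two finite-time quantities are
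$$\Lambda_T=\sum_i\frac{\Delta_i}{\kappa_i}\log_+(T\kappa_i),\qquad U=\sum_iu_i+\frac{\sigma_1^2}{\Delta},\tag{2}$$
where $\log_+=\max\{\log,0\}$. If $\mu^*\le1-\gamma$, Lemma 12 in Appendix G gives
$$\gamma u_i/2\le\Delta_i/\kappa_i\le6u_i.\tag{3}$$
We also write $\operatorname{llog}y=\log(e+\log_+y)$ and $h(\sigma,d)=d^2/(4\sigma^2+6d)$. Terms of the form $\sigma^2\log(\cdot/\sigma^2)$ or $\sigma^2\operatorname{llog}(\cdot/\sigma^2)$ are zero when $\sigma=0$. The letter $C$ denotes a constant that may change from line to line and is universal unless stated otherwise.

An instance-wise lower bound must exclude policies that favor one instance. Let $\tau_i=(\sigma_1^2+\sigma_i^2+\Delta_i)/\Delta_i^2$, the scale of the sample size at which arms 1 and $i$ can be ranked. For $A\ge1$ and $a\in(0,1/2]$, we call a horizon-free policy *$(A,a)$-consistent* if
$$\mathrm E[N_i(T)]\le A\,T^a\tau_i^{1-a}\tag{4}$$
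for every instance, every choice of the optimal arm 1, every suboptimal $i$ and every $T$. This is a uniform version of the Lai–Robbins condition $\mathrm E[N_i(T)]=o(T^a)$. For $K=2$ and $a=1/2$, it is the variance-adaptive worst-case guarantee $R_T\le A\sqrt{T(\sigma_1^2+\sigma_2^2+\Delta)}$.

We use four known results. Below, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\mathrm{kl}$ is the Bernoulli divergence.

**(F1)** (Vlassis and Thomas, 2026; restated in Ming et al., 2026, Theorem 2.1.) Let $Y_1,\dots,Y_n\ge0$ be independent with means at most 1, and let $(L_0,\dots,L_n)\sim\mathrm{Dir}(1,\dots,1)$ be independent of them. Then $q=P(\sum_{j=1}^nL_jY_j\le1\mid Y)$ satisfies $P(q\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.

**(F2)** (Bakry and Ledoux, 1996.) Let $\omega$ be the uniform probability on the unit sphere $S^d$, $d\ge2$. If $H_r$ is the closed geodesic $r$-neighborhood of a closed set $H$, then $\omega(H_r)\ge\Phi(\Phi^{-1}(\omega(H))+r\sqrt{d-1})$.

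**(F3)** (Grünbaum's inequality; Lovász and Vempala, 2007, Lemma 5.4.) A real random variable with a log-concave density is at least its mean with probability at least $1/e$.

**(F4)** (Garivier et al., 2019.) If two instances differ only in arm $j$, and $Z\in[0,1]$ is a function of the first $T$ rounds, then
$$\mathrm E[N_j(T)]\,\mathrm{KL}(F_j\|F_j')\ge\mathrm{kl}(\mathrm EZ,\mathrm E'Z).\tag{5}$$
We often combine (5) with $\mathrm{kl}(p,q)=\mathrm{kl}(1-p,1-q)\ge p\log(1/q)-\log2$.

## 3. Proposed Algorithms

A *random average* of $X_1,\dots,X_n$ is $L_0+\sum_{j=1}^nL_jX_j$, where $L\sim\mathrm{Dir}(1,\dots,1)$. It equals 1 when $n=0$.

> **Algorithm 1** Non-parametric TS with $m(t,n)$ draws
>
> **for** $t=1,2,\dots$ **do**
> - For each arm $j$, let $n=N_j(t-1)$. Draw $m(t,n)$ independent random averages of $X_{j,1},\dots,X_{j,n}$, and let $V_j(t)$ be the largest.
> - Pull an arm $I(t)\in\arg\max_jV_j(t)$.

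The choice $m\equiv1$ is the **NPTS** of Riou and Honda (2020). We call **NPTS+** the choice
$$m(t,n)=\left\lceil\log^2\frac{et}{n+1}\right\rceil.$$

**Remark 1** NPTS+ needs neither the horizon nor any optimization. An arm pulled in at least 70% of the rounds is sampled at most twice. Taking the best of several posterior draws is a known device in reinforcement learning (Agrawal and Jia, 2017), and exploration based on $t/n$ goes back to Lai (1987).

## 4. Main Results

Our two main theorems bound the regret from both sides in terms of $\Lambda_T$ and $U$.

**Theorem 2** *For $\eta,\gamma\in(0,1)$, there is $C=C(\eta,\gamma)$ such that, for every $K$, every instance with $\mu^*\le1-\gamma$ and every $T$,*
$$\text{NPTS:}\quad R_T\le(1+\eta)\Lambda_T+C\sum_iu_i+C\,\frac{\sigma_1^2}{\Delta}\operatorname{llog}\frac{T\Delta^2}{\sigma_1^2},$$
$$\text{NPTS+:}\quad R_T\le(1+\eta)\Lambda_T+CU.$$

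**Theorem 3** *Let $\eta,\gamma\in(0,1)$ and $A\ge1$. There are $C=C(A,\eta,\gamma)$ and $C'=C'(A,\gamma)$ such that every $(A,a)$-consistent policy satisfies the following on every instance with a unique optimal arm and $\mu^*\le1-\gamma$.*

*(i) For every $T$, $\;R_T\ge(1-a-\eta)\Lambda_T-CU\log K$.*

*(ii) If $T\ge C'K^2U/\Delta$, then $R_T\ge U/C'$ and $R_T\ge(\Lambda_T+U)/(C'\log K)$.*

*(iii) If $K=2$ and $T\ge C'$, then $R_T\ge\min\{T\Delta,\Lambda_T+U\}/C'$.*

The next theorem needs no condition on the means. It shows in particular that Theorem 3 applies to both algorithms, for every $a$.

**Theorem 4** *The following hold on every instance and for every $T$.*

*(i) Let $0<\epsilon<\Delta_i$, $x=\mu^*-\epsilon$, $\kappa=\mathcal K_{\inf}(F_i,x)$ and $h=h(\sigma_1,\epsilon)$. Then NPTS satisfies*
$$\mathrm E[N_i(T)]\le\frac{\log_+(T\kappa)+\log\frac1{1-x}+2}{\kappa}+\frac2h\log\frac5h.$$

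*(ii) Both algorithms satisfy $\mathrm E[N_i(T)]\le C\tau_i\log(e+T/\tau_i)$ for every suboptimal $i$. They are therefore $(C/a,a)$-consistent for every $a\in(0,1/2]$.*

*(iii) Both algorithms satisfy*
$$R_T\le C\sqrt{T\log K\,\textstyle\sum_{j=1}^K\sigma_j^2}+CK\log(eT).$$

None of these bounds involves the support. Thus the grid size of multinomial rewards, whose effect Riou and Honda (2020) asked about, plays no role with the prior of NPTS. When all variances are of constant order, (iii) is a factor $\sqrt{\log K}$ above the minimax rate, which KL-UCB-switch attains.

**Corollary 5** *(i) Let $K=2$ and $\mu^*\le1-\gamma$, and let $A$ exceed a universal constant. For $T\ge C'(A,\gamma)$, the smallest regret of an $(A,1/2)$-consistent policy is, up to factors depending on $A$ and $\gamma$,*
$$\min\left\{T\Delta,\ \Big(\frac{\sigma_2^2}{\Delta}+1\Big)\log\Big(e+\frac{T\Delta^2}{\sigma_2^2+\Delta}\Big)+\frac{\sigma_1^2}{\Delta}\right\}.$$
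*NPTS+ attains this order on all such instances at once.*

*(ii) Fix $K$ and $s>0$. Along any sequence of instances and horizons with a unique optimal arm, all variances at least $s$, and $T\Delta^2\to\infty$, both algorithms satisfy $R_T/\Lambda_T\to1$. Every policy that is $(A_a,a)$-consistent for each $a$ has $\liminf R_T/\Lambda_T\ge1$.*

Part (ii) is a nonparametric counterpart of the uniform optimality theorem of Lai (1987). The two terms in the second entry of the minimum in part (i) are comparable when $T$ is exponential in $\sigma_1^2/(\sigma_2^2+\Delta)$. Before that, the variance of the optimal arm dominates the regret.

This term is not an artifact of (4): ordinary minimax optimality already forces it. Let $\nu_\Delta$ be the two-armed instance $(\mathrm{Ber}(1/2),\delta_{1/2-\Delta})$. For $\Delta\le1/4$ it has $\Delta\le\kappa_2=\log(1+2\Delta)\le1$, and hence $\Lambda_T\le\log T$.

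**Proposition 6** *Let $K=2$, $A\ge1$ and $T\ge256A^2$. If a policy, which may know $T$, has $R_T\le A\sqrt T$ on every instance, then $R_T\ge4Ae^{-87A^2}\sqrt T$ on $\nu_{4A/\sqrt T}$.*

Taking $A^2=(\log T)/348$ shows that a policy with $R_T\le T^{1/4}$ on all the $\nu_\Delta$ has worst-case regret $\Omega(\sqrt{T\log T})$. So no minimax optimal policy satisfies the Burnetas–Katehakis bound, or the bound of UCB-V, uniformly over instances.

Finally, the iterated logarithm in Theorem 2 cannot be removed for NPTS itself.

**Proposition 7** *There is $c>0$ such that, for all small enough $\Delta$ and $T=\lceil\Delta^{-3}\rceil$, NPTS has $R_T\ge c\Delta^{-1}\log\log(1/\Delta)$ on $\nu_\Delta$.*

### General Outline of the Proof

For a threshold $x$, define
$$O_i(x)=\#\{t\le T:I(t)=i,\ V_i(t)\ge x\},\qquad D(x)=\#\{t\le T:\max_jV_j(t)<x\}.$$
Then
$$N_i(T)\le\underbrace{O_i(x)}_{\text{(Post-CV)}}+\underbrace{D(x)}_{\text{(Pre-CV)}}.\tag{6}$$
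The post-convergence term counts the exploration of arm $i$. The pre-convergence term counts rounds in which the optimal arm is underestimated, and it is shared by all suboptimal arms.

**Proposition 8** *Let $\mu_i<x<1$, $0<\lambda\le1/(1-x)$ and $\xi(X)=\log(1-\lambda(X-x))$. Assume that $\mathrm Ee^{-\xi}\le1$ and $\mathrm E\xi\ge k>0$ under $F_i$. Put $B=\log(1+\lambda x)$ and $l=\log_+(Tk)$. Then $\mathrm E[O_i(x)]$ is at most $(l+B+2)/k$ for NPTS, and at most $(l+2\log(1+l)+2B+4)/k$ for NPTS+.*

**Proposition 9** *Let $0<\epsilon<\mu^*$, $x=\mu^*-\epsilon$ and $h=h(\sigma_1,\epsilon)$. For NPTS,*
$$\mathrm E[D(x)]\le\frac1h\min\Big\{2\log\frac5h,\ C\operatorname{llog}(Th)\Big\}.$$
*For NPTS+, $\mathrm E[D(x)]\le C/h$.*

Let $p_n$ be the conditional probability, given $X_1,\dots,X_n$, that their random average is at least $x$. Proposition 9 rests on the following comparison.

**Lemma 10** *Let $X_1,\dots,X_n\in[0,1]$ be i.i.d. with mean $\mu$ and variance $\sigma^2$. Let $0<\epsilon<\mu$, $x=\mu-\epsilon$ and $h=h(\sigma,\epsilon)$. For every $n\ge1$ and $z\in\mathbb R$,*
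$$P(p_n\le\Phi(z))\le\Phi\big(z-\sqrt{2nh}\big).$$

For Gaussian TS on Gaussian rewards, the same relation holds with equality and shift $\epsilon\sqrt n/\sigma$. Lemma 10 says that NPTS is at least as optimistic as a Gaussian model with a comparable shift, at every sample size and arbitrarily far in the tail. The shift is smaller, but no factor multiplies the probability. This makes $1/p_n$ integrable at the correct scale.

## 5. Conclusion

We gave finite-time upper and lower bounds for bandits with bounded rewards. If the optimal arm is unique and its mean is bounded away from 1, they show that NPTS+ is optimal among uniformly consistent policies up to a factor $O(\log K)$ once the burn-in has passed. NPTS is within a further iterated logarithm.

Several questions remain. The constants in Theorems 2 and 3 deteriorate as $\mu^*\to1$. For $K\ge3$, we have not closed the $\log K$ gap, and Theorem 3(ii) does not cover horizons below $C'K^2U/\Delta$. We have also not treated Multinomial TS with the uniform prior.

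## Appendix A. Proof of Proposition 8

Let $S_n=\sum_{j\le n}\xi(X_{i,j})$. Its increments are integrable and at most $B$. We first show that, for $l'\ge0$,
$$\mathrm E\,\#\{n\ge0:S_n<l'\}\le(l'+B+1)/k.\tag{7}$$
Let $f(s)=s$ for $s\le l'+B$, and $f(s)=l'+B+1-e^{l'+B-s}$ otherwise. This is a convex nonincreasing function of $e^{-s}$. Jensen's inequality and $\mathrm Ee^{-\xi}\le1$ therefore give $\mathrm Ef(s+\xi)\ge f(s)$ for all $s$. If $s<l'$, then $s+\xi\le l'+B$, so $\mathrm Ef(s+\xi)\ge f(s)+k$. Summing the expected increments of $f(S_n)$ gives (7), because $f(0)=0$ and $f\le l'+B+1$.

If $Tk\le1$, then $O_i(x)\le T\le1/k$. So assume that $e^l=Tk>1$. Each $n$ equals $N_i(t-1)$ for at most one pull of arm $i$.

For NPTS, (7) bounds the expected number of pulls made with $S_n<l$ by $(l+B+1)/k$. In a round with $S_n\ge l$, Lemma 11(a) bounds the conditional probability of $V_i(t)\ge x$ by $e^{-l}=1/(Tk)$. These rounds contribute at most $1/k$.

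For NPTS+, at most $1/k+1\le(1+B)/k$ pulls have $n<1/k$. For $n\ge1/k$ we have $m(t,n)\le\bar m:=2(1+l)^2$. We repeat the argument with $l'=l+\log\bar m$ and a union bound over the draws. The total is at most $(1+B)/k+(l'+B+2)/k$, which proves the claim. ■

## Appendix B. Proof of Proposition 9

In this appendix, $p_n$ refers to the first $n$ rewards of arm 1 and the threshold $x$. Note that $p_0=1$ and $h\le1/6$.

### B.1. Reduction to waiting times

We use the geometric waiting times of Agrawal and Goyal (2017). For each $n$, generate in advance a stack of conditionally independent random averages of $X_{1,1},\dots,X_{1,n}$. Let $G_n$ be the number of entries before the first one that is at least $x$. Given the rewards, $G_n$ is geometric with mean $1/p_n-1$.

At round $t$, draw the indices of the other arms first. If all are below $x$, take the draws of arm 1 from the unused entries of stack $N_1(t-1)$. Otherwise use fresh draws. This does not change the law of the algorithm.

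A round counted by $D(x)$ uses only stack entries below $x$. Once stack $n$ yields an entry that is at least $x$, arm 1 is pulled and that stack is never used again. Hence
$$\sum_{t\text{ counted by }D(x),\ N_1(t-1)=n}m(t,n)\le G_n.\tag{8}$$
In particular, $D(x)\le W:=\sum_{n\ge1}G_n$.

### B.2. Expected waiting times

Let $\delta=\sqrt{2nh}$. By Lemma 10,
$$\mathrm E[G_n]\le\int\varphi(y-\delta)\frac{\Phi(-y)}{\Phi(y)}\,dy.$$
For $y\ge0$ the ratio is at most $e^{-y^2/2}$, so this part is at most $e^{-\delta^2/4}/\sqrt2$. For $y=-z<0$, the Mills ratio bound $\varphi(z)/\Phi(-z)\le1+z$ shows that the integrand is at most $(1+z)e^{-\delta^2/2-z\delta}$. This part is at most $e^{-\delta^2/2}(1+\delta)/\delta^2$. Since $\delta^2e^{-\delta^2/8}\le8/e$ and $(1+\delta)e^{-\delta^2/4}\le2e^{-1/4}$, we obtain
$$\mathrm E[G_n]\le\frac{4e^{-\delta^2/8}}{\delta^2}=\frac{2e^{-nh/4}}{nh}.\tag{9}$$
Summing gives $\mathrm E[W]\le-\frac2h\log(1-e^{-h/4})\le\frac2h\log\frac5h$, which is the first bound. Splitting the sum at $n=1/h$ also gives, for $s\in(0,1]$,
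$$\sum_{n>s/h}\mathrm E[G_n]\le\frac2h\Big(5+\log\frac1s\Big).\tag{10}$$

### B.3. Truncated waiting times

We prove that
$$\mathrm E[\min\{W,y/h\}]\le C\operatorname{llog}(y)/h\qquad(y\ge1).\tag{11}$$
This gives the second bound for NPTS, with $y=\max\{1,Th\}$. As in Jin et al. (2022), we discard an event on which the optimal arm looks very poor.

Let $\hat K_n=\mathcal K_{\inf}(\hat F_n,x)$, where $\hat F_n$ is the empirical distribution. Lemma 10 implies $P(p_n\le\alpha)\le\alpha$. Lemma 11(a) then gives $P(N\hat K_N\ge v)\le e^{-v}$, and hence $\mathrm Ee^{N\hat K_N/2}\le2$.

By (1), $\hat K_n$ is a supremum, over rational $\lambda<1/(1-x)$, of sample means of bounded variables. It is therefore a reverse submartingale (compare Manole and Ramdas, 2023). Doob's inequality gives
$$P(\exists n\ge N:N\hat K_n\ge2v)\le2e^{-v}.\tag{12}$$

Let $s=1/(e+\log y)$. By (10), the terms with $n>s/h$ contribute at most $C\operatorname{llog}(y)/h$.

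For each power of two $N\le s/h$, apply (12) with $v_N=\log(y/(hN))$. The union of these events has probability at most $\sum_N2hN/y\le4/y$. It therefore contributes at most $4/h$ to (11).

Outside this union, Lemma 11(b) gives $p_n\ge\alpha_N:=\frac17e^{-4ev_N}$ for $N\le n<2N$. Since $P(p_n\le\alpha)\le\alpha$,
$$\mathrm E[G_n\mathbb 1(p_n\ge\alpha_N)]\le\int_0^{1/\alpha_N-1}\frac{dr}{1+r}=\log\frac1{\alpha_N}\le2+11v_N.$$
The function $z\mapsto z\log(y/(hz))$ increases on $(0,s/h]$. The remaining contribution is thus at most
$$\sum_NN(2+11v_N)\le\frac sh\sum_{j\ge0}2^{-j}\Big(2+11\log\frac{2^jy}s\Big)\le\frac Ch.$$
This proves (11).

### B.4. The bound for NPTS+

By (8) and (10), rounds with $N_1(t-1)>1/h$ contribute at most $10/h$. Let $D_1$ be the number of other rounds counted by $D(x)$.

Suppose that $D_1\ge4y/h$ for some $y\ge1$. At least $2y/h$ of these rounds have $t\ge2y/h$. Each has $n+1\le2/h$, and so $m(t,n)\ge\log^2(ey)$. By (8), $W\ge y'/h$, where $y'=2y\log^2(ey)$. Markov's inequality and (11) give
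$$P(D_1\ge4y/h)\le C\operatorname{llog}(y')/y'.$$
The right side is integrable over $y\in[1,\infty)$, so $\mathrm E[D_1]\le C/h$. ■

## Appendix C. Proofs of Theorems 2 and 4 and Corollary 5

### C.1. A regret decomposition

Fix $\theta\in(0,1/2]$ and $\Delta_0>0$. Put $x_i=\mu^*-\theta\Delta_i$ and $d_r=2^r\Delta_0$. Let $\mathcal R$ be the set of integers $r\ge0$ such that some gap lies in $[d_r,2d_r)$.

If $\Delta_i\in[d_r,2d_r)$, a pull of arm $i$ with $V_i(t)<x_i$ is counted by $D(\mu^*-\theta d_r)$. Therefore
$$R_T\le T\Delta_0\mathbb 1(\Delta_0>\Delta)+\sum_{i:\Delta_i\ge\Delta_0}\Delta_i\mathrm E[O_i(x_i)]+\sum_{r\in\mathcal R}2d_r\mathrm E[D(\mu^*-\theta d_r)].\tag{13}$$

The function $\phi(z)=z\operatorname{llog}(T/z)$ is increasing, and $\phi(z)/z$ is nonincreasing. Thus $\phi$ is subadditive, and $\phi(cz)\le c\phi(z)$ for $c\ge1$. For $\Delta_i\in[d_r,2d_r)$,
$$1/h(\sigma_1,\theta d_r)\le6\theta^{-2}\big(\sigma_1^2/d_r^2+2u_i/\Delta_i\big).$$
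We also have $\operatorname{llog}(4^ry)\le\operatorname{llog}y+r$. By Proposition 9, the last sum in (13) is at most
$$\frac C{\theta^2}\Big(\frac{\sigma_1^2}{\Delta_0}\operatorname{llog}\frac{T\Delta_0^2}{\sigma_1^2}+\sum_{i:\Delta_i\ge\Delta_0}u_i\operatorname{llog}\frac{T\Delta_i}{u_i}\Big).\tag{14}$$
For NPTS+, both iterated logarithms can be replaced by 1.

### C.2. Proof of Theorem 2

Take $\Delta_0=\Delta$ and $\theta=\eta\gamma/8$, and let $l_i=\log_+(T\kappa_i)$. Lemma 12(d) gives $\mathcal K_{\inf}(F_i,x_i)\ge(1-\eta/4)\kappa_i$.

Apply Proposition 8 with $k=(1-\eta/4)\kappa_i$ and the maximizer of (1) at $x_i$, which is allowed by Lemma 12(b). Since $B\le\log(1/\gamma)$,
$$\Delta_i\mathrm E[O_i(x_i)]\le\Big(1+\frac\eta3\Big)\frac{\Delta_i}{\kappa_i}\Big(l_i+2\log(1+l_i)+2\log\frac1\gamma+4\Big).$$
By (3), $u_i\operatorname{llog}(T\Delta_i/u_i)\le(2\Delta_i/\gamma\kappa_i)\log(e+l_i+\log6)$.

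All the terms that are logarithmic in $l_i$ together contribute at most $(\Delta_i/\kappa_i)(\eta l_i/2+C(\eta,\gamma))$. We conclude with (13), (14) and $\Delta_i/\kappa_i\le6u_i$. ■

### C.3. Proof of Theorem 4

Part (i) follows from (6), Proposition 9, and Proposition 8 with the maximizer of (1) and $k=\kappa$.

For the other parts, take $\theta=1/2$ and the value $\lambda<1$ of Lemma 12(a) for $Y=x_i-X$. Then $B\le\log2$ and
$$\mathrm E\xi\ge-\log\mathrm Ee^{-\xi}\ge h(\sigma_i,\Delta_i/2)\ge\Delta_i/(16u_i).$$
Proposition 8 gives
$$\Delta_i\mathrm E[O_i(x_i)]\le Cu_i\log(e+T\Delta_i/u_i).\tag{15}$$
We have $u_i/\Delta_i\le\tau_i$ and $1/h(\sigma_1,\Delta_i/2)\le16\tau_i$. Since $z\log(e+T/z)$ increases with $z$, the first claim of (ii) follows from (6), (15) and Proposition 9. Condition (4) is trivial for $T\le\tau_i$. For $T>\tau_i$, it follows from $\log(e+y)\le3y^a/a$, valid for $y\ge1$.

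For (iii), let $S=\sum_{j=1}^K\sigma_j^2$. If $S=0$, take $\Delta_0=\Delta$ in (13)–(15). Otherwise take $\Delta_0=\sqrt{S\log K/T}$. Since $\rho^{-1}\log(e+\rho^2y)\le2\log(e+y)$ for $\rho\ge1$, every arm with $\Delta_i\ge\Delta_0$ satisfies
$$u_i\log\Big(e+\frac{T\Delta_i}{u_i}\Big)\le\log(e+T)+\frac{2\sigma_i^2}{\Delta_0}\log\Big(e+\frac{S\log K}{\sigma_i^2}\Big).$$
The term of arm 1 in (14) is bounded in the same way. By Jensen's inequality,
$$\sum_{j=1}^K\sigma_j^2\log(e+S\log K/\sigma_j^2)\le S\log(e+K\log K).$$
Substituting in (13) proves (iii). ■

### C.4. Proof of Corollary 5

By (3), $\Lambda_T+U$ is comparable to $u_2\log(e+T\Delta/u_2)+\sigma_1^2/\Delta$ when $K=2$. Part (i) follows from Theorems 2, 3(iii) and 4(ii), and from $R_T\le T\Delta$.

In part (ii), we have $\mu^*\le1-s$, $\kappa_i\ge\Delta^2/7$ and $\sigma_1^2/\Delta\le u_2/(4s)$. By (3), $\Lambda_T\ge\frac s2\log_+(T\Delta^2/7)\sum_iu_i$. The remainders in Theorems 2 and 3(i) are therefore $o(\Lambda_T)$. We then let $\eta$ and $a$ tend to zero. ■

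## Appendix D. Proof of Theorem 3

Constants in this appendix may depend on $A,\eta,\gamma$. For parts (ii) and (iii), we fix $\eta=1/4$. Primes refer to an alternative instance.

For distributions on $[0,1]$ with densities $f,g$, we have $g\le2f+2(\sqrt f-\sqrt g)^2$ and $\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(F\|G)$. Integrating $(X-\mathrm E[F])^2\le1$ gives
$$\mathrm{Var}(G)\le2\mathrm{Var}(F)+2\mathrm{KL}(F\|G).\tag{16}$$

### D.1. Raising a suboptimal arm

Fix $i$ and let $\theta=\eta\gamma/32$. Lemma 12(d) at the level $\mu^*+\theta\Delta_i\le1-\gamma/2$ gives
$$\kappa_i\ge(1-\eta/8)\,\mathcal K_{\inf}(F_i,\mu^*+\theta\Delta_i).$$
So there is $G$ with mean above $\mu^*+\theta\Delta_i$ and $\mathrm{KL}(F_i\|G)\le\kappa_i/(1-\eta/4)$. By (16) and (3), $\mathrm{Var}(G)\le C(\sigma_i^2+\Delta_i)$.

Replace $F_i$ by $G$. Each arm $j\ne i$ now has gap at least $\Delta_j+\theta\Delta_i$. Its variance divided by its squared gap is at most $\sigma_j^2/(\theta\Delta_i\Delta_j)$ if $j\ne1$, and at most $\sigma_1^2/(\theta^2\Delta_i\Delta)$ if $j=1$. Hence $\tau_j'\le CU/\Delta_i$. In the original instance, $\tau_i\le U/\Delta_i$.

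With $y=T\Delta_i/U$, condition (4) gives
$$\mathrm E[N_i(T)]/T\le Ay^{a-1},\qquad1-\mathrm E'[N_i(T)]/T\le C_1Ky^{a-1}.$$
Let $C_2=\max\{4A/\eta,3C_1\}$. If $y^{1-a}\ge C_2K$, then (5) with $Z=1-N_i(T)/T$ yields
$$\mathrm E[N_i(T)]\,\mathrm{KL}(F_i\|G)\ge(1-\eta/4)\log\frac{y^{1-a}}{C_1K}-\log2\ge(1-\eta/4)\log\frac{y^{1-a}}{C_2K}.$$
Therefore
$$\mathrm E[N_i(T)]\ge\frac{1-\eta/2}{\kappa_i}\Big((1-a)\log_+\frac{T\Delta_i}U-\log(C_2K)\Big).\tag{17}$$
If $y^{1-a}<C_2K$, the right side is negative, so (17) holds for every $T$.

Let $w_i=\Delta_i/\kappa_i$, so that $\sum_iw_i\le6U$. We have
$$\log_+(T\kappa_i)\le\log_+(T\Delta_i/U)+\log_+(U/w_i),\qquad w_i\log_+(U/w_i)\le w_i\log K+U/K.$$
Multiplying (17) by $\Delta_i$ and summing proves (i).

If $T\ge(eC_2K)^2U/\Delta$, the bracket in (17) is at least 1. By (3),
$$R_T\ge\frac\gamma4\sum_iu_i.\tag{18}$$

### D.2. Lowering the optimal arm

Let $d\ge\Delta$ and $\sigma_1^2\ge4(\sigma_2^2+d)$. We claim that, for integers $t$,
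$$32A^2\sigma_1^2/d^2\le t\le Q\sigma_1^2/d^2\quad\Longrightarrow\quad R_t\ge t\Delta e^{-2Q}.\tag{19}$$
Let $\beta=2d/\sigma_1^2\le1/2$ and $dF_1'=(1-\beta(X-\mu^*))\,dF_1$. This distribution has mean $\mu^*-2d$ and variance at most $\frac32\sigma_1^2$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(F_1'\|F_1)\le4d^2/\sigma_1^2$.

In the new instance, arm 2 is optimal and arm 1 has gap at least $d$. Hence $\tau_1'\le2\sigma_1^2/d^2\le t/(16A^2)$, and (4) gives $\mathrm E'[N_1(t)]\le t/4$.

Let $p=1-\mathrm E[N_1(t)]/t$. Inequality (5), with the two instances exchanged, gives
$$\tfrac34\log(1/p)-\log2\le td^2/\sigma_1^2\le Q.$$
So $p\ge e^{-2Q}$. Since $R_t\ge t\Delta p$, this proves (19).

We now prove (ii). If $\sigma_1^2<4(\sigma_2^2+\Delta)$, then $U\le5\sum_iu_i$, and (18) gives $R_T\ge U/C$. Otherwise, use (19) with $d=\Delta$, $t=\lceil32A^2\sigma_1^2/\Delta^2\rceil$ and $Q=33A^2$. For $C'$ large we have $t\le T$, and so $R_T\ge R_t\ge\sigma_1^2/(C\Delta)$. Together with (18), this again gives $R_T\ge U/C$.

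Finally, (i) gives $\Lambda_T\le4R_T+CU\log K$, which proves the second claim of (ii).

### D.3. Two arms

Let $Q\ge1040A^2/\gamma$ be a constant large enough for (ii) to apply whenever $T\ge QU/\Delta$. Define $d>0$ by
$$Td^2=Q(\sigma_1^2+\sigma_2^2+d).$$
If $d\le\Delta$, then $T\ge QU/\Delta$ and (ii) applies. So let $d>\Delta$. We will show that $R_T\ge T\Delta/C$. Once $T$ exceeds a constant, we have $d\le\gamma/2$.

If $\sigma_1^2\ge4(\sigma_2^2+d)$, then (19) applies with $t=T$ and $2Q$ in place of $Q$.

Otherwise, Lemma 12(c) provides $G$ with mean above $\mu^*+d$ and
$$\mathrm{KL}(F_2\|G)\le\frac{32d^2}{\gamma(\sigma_2^2+d)}\le\frac{160Q}{\gamma T}.$$
By (16), $\mathrm{Var}(G)\le2\sigma_2^2+64d/\gamma$. After replacing $F_2$ by $G$, we have $\tau_1'\le65T/(\gamma Q)\le T/(16A^2)$. Hence $\mathrm E'[N_2(T)]\ge3T/4$.

Let $p=\mathrm E[N_2(T)]/T$. If $p\le1/4$, then (5) and Pinsker's inequality give $160Qp/\gamma\ge1/2$. In either case $p\ge1/C$, and $R_T=pT\Delta$. ■

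## Appendix E. Proofs of Propositions 6 and 7

### E.1. Proof of Proposition 6

Let $\Delta=4A/\sqrt T\le1/4$, and replace arm 1 by $\mathrm{Ber}(1/2-2\Delta)$. Then $\mathrm E'[N_1(T)]\le A\sqrt T/\Delta=T/4$ and $\mathrm{KL}(F_1'\|F_1)\le16\Delta^2$.

With $p=\mathrm E[N_2(T)]/T$, inequality (5) gives $\frac34\log(1/p)-\log2\le64A^2$. So $p\ge e^{-87A^2}$, and $R_T=pT\Delta$. ■

### E.2. Proof of Proposition 7

Let $x=1/2-\Delta$. Since $V_2(t)\ge x$, arm 1 is pulled only when $V_1(t)\ge x$. Take all its draws from the stacks of Appendix B.1, and define
$$J=\Big\{n:\frac{100}{\log(1/\Delta)}\le n\Delta^2\le1\Big\},\qquad\tilde W=\sum_{n\in J}G_n\mathbb 1(p_n\ge\sqrt\Delta).$$
Either arm 1 is pulled at most $\Delta^{-2}$ times, or all these waiting times are completed. Hence
$$N_2(T)\ge\min\{\tilde W,T/2\}\ge\tilde W-\tilde W^2/(2T).$$
Given the rewards, $\tilde W$ has mean $\tilde w\le\Delta^{-5/2}$ and variance at most $\Delta^{-1/2}\tilde w$. So $\mathrm E[N_2(T)]\ge(1-\sqrt\Delta)\mathrm E[\tilde W]$.

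Fix $n\in J$. Let $b$ and $\mathcal B$ be the mass function and distribution function of $\mathrm{Bin}(n,x)$. If arm 1 has produced $s$ ones, the beta-binomial identity gives $p_n=\mathcal B(s)$. Put $s_0=\lceil nx-1/\Delta\rceil$. For small $\Delta$ and $s_0\le s\le n$, we have three estimates.

- Since $n\,\mathrm{kl}(s_0/n,x)\le5/(n\Delta^2)\le\frac1{20}\log(1/\Delta)$, Lemma 11(b) gives $\mathcal B(s)\ge\mathcal B(s_0)\ge\sqrt\Delta$.
- The probability of $s$ ones is $b(s)\exp\big(-n\,\mathrm{kl}(x,1/2)+(s-nx)\log\frac{1-x}x\big)\ge e^{-9}b(s)$.
- Since $s\ge n/4$, we have $b(s)\le4b(s-1)$. Therefore $\log(\mathcal B(s)/\mathcal B(s-1))\le5b(s)/\mathcal B(s)$.

Summing over $s$ and applying Hoeffding's inequality gives
$$\mathrm E[G_n\mathbb 1(p_n\ge\sqrt\Delta)]\ge\frac{e^{-9}}5\log\frac1{\mathcal B(s_0-1)}-1\ge\frac{2e^{-9}}{5n\Delta^2}-1.$$
For small $\Delta$, the sum over $J$ is at least a positive constant times $\Delta^{-2}\log\log(1/\Delta)$. ■

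## Appendix F. Bounds for Random Averages

### F.1. Conditional tail bounds

**Lemma 11** *Fix $x\in(0,1)$ and $X_1,\dots,X_n\in[0,1]$. Let $a_j=X_j-x$ and $\hat K_n=\mathcal K_{\inf}(\hat F_n,x)$.*

*(a) $p_n\le\prod_j(1-\lambda a_j)^{-1}$ for $0\le\lambda\le1/(1-x)$. In particular, $p_n\le e^{-n\hat K_n}$.*

*(b) $p_n\ge\frac17\exp(-en\hat K_n)$.*

Part (a) is due to Gaffke (2005). Sharper forms of (b), which need a large prior mass, are given by Belomestny et al. (2023).

**Proof** Let $E_0,\dots,E_n$ be independent standard exponential variables and $Y=\sum_{j\ge1}a_jE_j$. Then $p_n=P((1-x)E_0+Y\ge0)$. Integrating over $E_0$ gives
$$p_n=\mathrm E\min\{1,e^{Y/(1-x)}\}\le\mathrm Ee^{\lambda Y},$$
which is (a).

For (b), let $\lambda$ maximize $\sum_j\log(1-\lambda a_j)$ on $[0,1/(1-x)]$. Let $g=-\sum_ja_j/(1-\lambda a_j)$ be the derivative there. Then $g\le0$ at the left endpoint, $g=0$ in the interior and $g\ge0$ at the right endpoint. In every case $\lambda g\ge0$.

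Define a product law $\tilde P$ under which $E_j$ is exponential with mean $1/(1-\lambda a_j)$ for $j\ge1$, and $E_0-\lambda g$ is standard exponential. Then
$$\mathrm{KL}(\tilde P\|P)=(n\hat K_n-\lambda g)+\lambda g=n\hat K_n.$$
Under $\tilde P$, the variable $(1-x)E_0+Y$ has a log-concave density and mean $(1-x)(1+\lambda g)-g\ge0$. By (F3), it is nonnegative with probability at least $1/e$. Data processing gives $e^{-1}\log(1/p_n)-\log2\le n\hat K_n$. The claim follows since $2^e<7$. ■

### F.2. Proof of Lemma 10

If $X=1$ almost surely, then $p_n=1$. Otherwise, take $\lambda\in(0,1)$ from Lemma 12(a) with $Y=X-x$. Define
$$g(y)=\frac1{1+\lambda(y-x)},\qquad\rho^2=\mathrm E[g(X)]\le1-h.$$
The function $g$ is positive and strictly decreasing on $[0,1]$, so $\rho^2>g(1)$.

Put $X_0=1$. If $v$ is uniform on the unit sphere $S^{2n+1}\subset\mathbb C^{n+1}$, then $(|v_0|^2,\dots,|v_n|^2)\sim\mathrm{Dir}(1,\dots,1)$. Consider the closed set
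$$H=\Big\{v\in S^{2n+1}:\sum_{j=0}^n|v_j|^2g(X_j)\le\rho^2\Big\},\qquad q=\omega(H).$$
The variables $Y_j=(g(X_j)-g(1))/(\rho^2-g(1))$, $j\ge1$, are independent and nonnegative with mean 1. Moreover, $H=\{v:\sum_{j\ge1}|v_j|^2Y_j\le1\}$. By (F1), $P(q\le\alpha)\le\alpha$.

Let $v\in H$, and let $v'$ be a point of the sphere with $\sum_j|v_j'|^2X_j<x$. Since $1/g$ is affine, increasing and equal to 1 at $x$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_j|v_j||v_j'|\Big)^2\le\sum_j|v_j|^2g(X_j)\cdot\sum_j\frac{|v_j'|^2}{g(X_j)}<\rho^2.$$
The geodesic distance from $v$ to $v'$ therefore exceeds $\arccos\rho\ge\sqrt{1-\rho^2}\ge\sqrt h$.

Thus every point of $H_{\sqrt h}$ has weighted average at least $x$. By (F2) with $d=2n+1$,
$$p_n\ge\Phi\big(\Phi^{-1}(q)+\sqrt{2nh}\big).$$
So $p_n\le\Phi(z)$ implies $q\le\Phi(z-\sqrt{2nh})$, which proves the lemma. ■

## Appendix G. Properties of $\mathcal K_{\inf}$

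**Lemma 12** *(a) If $Y\ge-1$ has mean $d\in(0,1]$ and variance $\sigma^2$, then $\lambda=d/(2\sigma^2+2d^2+d)\in(0,1)$ satisfies $\mathrm E[1/(1+\lambda Y)]\le1-h(\sigma,d)$.*

*Now let $F$ on $[0,1]$ have mean $\mu$ and variance $\sigma^2$, and let $x=\mu+d<1$ with $d>0$. Let $\kappa=\mathcal K_{\inf}(F,x)$, let $\lambda$ be the maximizer in (1), and let $\xi=\log(1-\lambda(X-x))$. Then:*

*(b) $\mathrm Ee^{-\xi}\le1$.*

*(c) $h(\sigma,d)\le\kappa\le\dfrac{2d^2}{(1-x)(\sigma^2+d)}$.*

*(d) For $0\le\epsilon<d$, $\;\mathcal K_{\inf}(F,x-\epsilon)\ge\Big(1-\dfrac{2\epsilon}{(1-x)d}\Big)\kappa$.*

**Proof** For (a), use $1/(1+\lambda Y)\le1-\lambda Y+\lambda^2Y^2/(1-\lambda)$. The expectation of the right side is $1-\lambda d/2\le1-h(\sigma,d)$.

The lower bound in (c) follows from (1), part (a) with $Y=x-X$, and Jensen's inequality. In particular, the maximizer $\lambda$ is positive.

Part (b) is known from Honda and Takemura (2010). Indeed, the derivative of the objective in (1) is nonnegative at each $\lambda'\in(0,\lambda)$. This is equivalent to $\mathrm E[1/(1-\lambda'(X-x))]\le1$, and Fatou's lemma concludes.

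For the upper bound in (c), we use $e^\xi\le1/(1-x)$ and (b):
$$\lambda d=\mathrm E[e^\xi-1]\ge\mathrm E[(e^\xi-1)^2e^{-\xi}]\ge(1-x)\lambda^2\sigma^2.$$
Together with $\lambda\le1/(1-x)$, this gives $\lambda(\sigma^2+d)\le2d/(1-x)$. The claim follows from $\kappa\le\lambda d$.

For (d), we use the elementary inequality $e^s-1-s\le\max\{1,e^s\}(e^{-s}-1+s)$. With (b), it gives $\lambda d-\kappa\le\kappa/(1-x)$, and hence $\lambda\le2\kappa/((1-x)d)$.

Let $\lambda'=\lambda/(1+\lambda\epsilon)\le1/(1-x+\epsilon)$. Then
$$1-\lambda(X-x)=(1+\lambda\epsilon)\big(1-\lambda'(X-x+\epsilon)\big).$$
By (1), $\mathcal K_{\inf}(F,x-\epsilon)\ge\kappa-\log(1+\lambda\epsilon)\ge\kappa-\lambda\epsilon$, which proves (d). ■
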